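# Curious Equilibria: What Annealing Occupancy Entropy Selects in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Markov games offer a way to select equilibria: reward each agent for the entropy of its occupancy measure, then anneal the reward to zero. We determine what this procedure can select. Unlike policy entropy, occupancy entropy leaves a trace in the limit. The zero-temperature limits are exactly the Markov perfect equilibria of a game in which every state pays all players the least total regret needed to reach it. Across all state presentations of a finite game, they are exactly the subgame perfect equilibria supported by a common subsidy that is never paid. When such an equilibrium is strict, a reward-free epilogue makes every annealing path converge to it. This gives a folk theorem for finitely repeated games that applies even when every player has a strictly dominant stage action.

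## 1 Introduction

A standard way to pick an equilibrium of a dynamic game is to add an entropy bonus with weight $\tau$ and follow the regularized equilibria as $\tau\to0$. If the bonus is the entropy of the *policy*, every limit is perfect: players act optimally even at states that are never reached (McKelvey & Palfrey, 1998; Eibelshäuser & Poensgen, 2019).

Gemp et al. (2025) introduced convex Markov games (cMGs), where one can instead anneal the entropy of the *occupancy measure*. They showed that driving the temperature and a projected-gradient loss to zero yields Nash equilibria. They also observed that the change of regularizer changes the equilibrium found. We ask: **which equilibria can this annealing select?**

| Initial distribution | Policy entropy | Occupancy entropy |
|---|---|---|
| Full support | Markov perfect | Markov perfect (Corollary 1) |
| General, e.g., one start state | Markov perfect | **Curious** (Theorem 1) |

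*Table 1. Zero-temperature limits under the two regularizers.*

The marginal entropy reward for visiting a state of occupancy $d$ is $-\tau\log d$. A state that lies behind a mistake of size $c$ has $d\approx e^{-c/\tau}$. Its reward therefore tends to $c$, however small $\tau$ is. The reward is never collected in equilibrium, but it changes which threats are credible, and hence which outcomes occur.

Section 2 defines annealing paths, and Section 3 characterizes zero-temperature limits in every finite Markov game. Section 4 determines what can be selected when the strategic game is fixed and its state space varies. Section 5 derives a test for credibility and the folk theorem. Sections 6 and 7 discuss earlier work and limitations. Proofs are in the appendices.

## 2 Annealed Convex Markov Games

Fix $n$ players, finite state and action sets (actions may depend on the state), a kernel $P$, rewards $r_i$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu_0$. A *route* to $s$ is a sequence $s_0,a^0,\dots,s_k=s$ with $\mu_0(s_0)>0$ and every $P(s_{t+1}|s_t,a^t)>0$. We assume that every state has a route.

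A stationary profile $\pi$ has state occupancy $d(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t=s)$. Player $i$'s occupancy measure is $\mu_i(s,a)=d(s)\pi_i(a|s)$. When $a$ is an action of $i$ alone, $r_i(s,a)$ and $P_i(\cdot|s,a)$ denote averages over $\pi_{-i}$. The cMG at temperature $\tau=1/\beta$ has utilities $r_i^\top\mu_i+\tau H(\mu_i)$, where $H$ is Shannon entropy.

**The Occupancy Measure View.** For fully mixed $\pi$, let the *residual* $e_i$ be the gradient of $\beta r_i^\top\mu_i+H(\mu_i)$, projected onto the tangent space of $i$'s flow constraints. The loss of Gemp et al. (2025) is
$$\mathcal L^\tau(\pi)=\tau^2\sum_i\|e_i\|^2 .$$
The equilibria of the cMG are the fully mixed profiles with zero residual (Lemma 1).

**The Policy View.** The orthogonal complement of that tangent space consists of the vectors $V(s)-\gamma(P_iV)(s,a)$, and it contains the constants. Hence, for some $V_i$,
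$$\log\pi_i(a|s)=\beta r_i(s,a)-e_i(s,a)-\log d(s)+\gamma(P_iV_i)(s,a)-V_i(s).\tag{1}$$
If (1) holds with any other pair $(e_i',V_i')$, then $\|e_i\|\le\|e_i'\|$.

**Definition 1.** An *annealing path* is a continuous curve of pairs $(\beta,\pi)$, with $\beta\ge 0$ and $\pi$ fully mixed, that starts at $\beta=0$, has $\beta\to\infty$, and satisfies $\sum_i\|e_i\|^2\le1$ throughout.

The definition allows approximate equilibria, any starting point at infinite temperature, and temperatures that temporarily rise.

**Proposition 1.** *Every Markov game has a convergent annealing path of exact equilibria.*

## 3 Characterization of Zero-Temperature Limits

Given $\pi$ and a state bonus $c\ge0$, let $V_i$ be the discounted value of $\pi$ for the rewards $r_i+c$. Define the *regret* of an action by
$$\delta_i(s,a)=V_i(s)-r_i(s,a)-c(s)-\gamma(P_iV_i)(s,a).\tag{2}$$

**Definition 2.** A profile $\pi$ is a *curious equilibrium* if, for some $c\ge0$:

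- all regrets are nonnegative, that is, $\pi$ is Markov perfect for the rewards $r_i+c$;
- each $c(s)$ is the minimum, over routes to $s$, of $\sum_t\sum_i\delta_i(s_t,a_i^t)$.

**Theorem 1 (Limits are Curious Equilibria).** *A profile $\pi$ is a curious equilibrium if and only if there are $\tau_k\to0$ and fully mixed $\pi^k\to\pi$ with $\mathcal L^{\tau_k}(\pi^k)\to0$.*

In particular, every limit point of an annealing path is curious.

**Corollary 1.**

1. *Curious equilibria are Nash equilibria from $\mu_0$.*
2. *If $\mu_0$ has full support, they are exactly the Markov perfect equilibria.*
3. *For fixed $(P,\gamma,\mu_0)$ and almost every $r$, they are exactly the zero-temperature limits of exact cMG equilibria.*

The proofs are in Appendices A and B.

**Example.** An entrant chooses *Out*, which leads to the absorbing state *peace*, or *In*. After *In*, an incumbent accommodates or fights.

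- Accommodating leads to *peace*. It pays the entrant $1$ and the incumbent $0$.
- Fighting leads to the absorbing state *war*. It pays them $-\mathsf{harm}<0$ and $-\mathsf{cost}<0$.

*Out* pays the incumbent $1$, and all other rewards are zero. The only Markov perfect equilibrium is (In, Accommodate).

Under (Out, Fight), the incumbent's state and *war* share one bonus $c$, equal to the regret of *In*. Thus $c=\gamma\,\mathsf{harm}-\gamma c/(1-\gamma)$, so $c/(1-\gamma)=\gamma\,\mathsf{harm}$. Fighting is worth $-\mathsf{cost}+\gamma c/(1-\gamma)$ to the incumbent. Therefore (Out, Fight) is curious exactly when
$$\mathsf{cost}\le\gamma^2\,\mathsf{harm}.$$

**Remark (†).** The two absorbing states have identical rewards and no choices. Merging them destroys this equilibrium. What annealing can select thus depends on how the states are recorded, and we now determine the full extent of that dependence.

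## 4 Selection of Equilibria

Let $\Gamma$ be a finite game with $T$ stages, observed actions and no chance moves. At each history $h$ of length $|h|<T$, the players simultaneously choose from finite sets, which may be singletons. We assume that someone has a choice at the empty history $\varnothing$. A complete play $z$ pays $U_i(z)$.

A *presentation* of $\Gamma$ is a Markov game with a state $s(h)$ for each nonterminal history, such that:

- play starts at $s(\varnothing)$, and $s(h)$ offers the actions available at $h$;
- the joint action $a$ leads from $s(h)$ to $s(ha)$ whenever $ha$ is nonterminal;
- the last move leads, possibly at random, into an *epilogue*, a closed set of states with no choices and no rewards;
- player $i$'s discounted return along $z$ is $U_i(z)$.

Distinct histories may share a state. A stationary profile $\pi$ induces the behavior profile $\sigma(h)=\pi(s(h))$. With policy entropy, every limit in every presentation induces a subgame perfect equilibrium.

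For a function $B$ on plays, define the *loss* of player $i$'s action $a$ at $h$ by
$$\ell_i(h,a)=\mathbb E_\sigma[U_i+B\mid h]-\mathbb E_\sigma[U_i+B\mid h,a].$$
Conditioning on $h,a$ means starting at $h$, having $i$ play $a$ once, and otherwise following the profile.

**Definition 3.** A behavior profile $\sigma$ is a *subsidized equilibrium* if there is a $B\ge0$, common to all players, such that all losses are nonnegative and $B$ vanishes on every play made up of zero-loss actions. It is *strict* if, in addition, $\sigma$ is pure and every action it does not prescribe has positive loss.

In the strict case, $\sigma$ is a strict subgame perfect equilibrium of $U+B$, and $B$ is zero on its play.

**Theorem 2 (Curiosity is a Common Subsidy).** *A behavior profile of $\Gamma$ is induced by a curious equilibrium of some presentation if and only if it is a subsidized equilibrium. For sufficiency, one can use the game tree followed by two absorbing states, with any $\gamma$ close enough to $1$.*

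The tree followed by a single absorbing state yields only subgame perfect equilibria (Appendix C). One payoff-irrelevant bit therefore accounts for the whole difference.

Theorem 2 leaves open whether the new equilibria are ever reached from high temperature. The next result shows that a strict one can be the only possible endpoint.

**Theorem 3 (Selection).** *Let $\sigma$ be a strict subsidized equilibrium of $\Gamma$. For every $\gamma$ close enough to $1$, there is a presentation with discount factor $\gamma$ in which every annealing path converges to $\sigma$.*

**High Level Approach.** After the play $z$, the epilogue enters a rare state with probability proportional to $B(z)$. The bonus of that state then acts as a multiple of $B$. We make one deviation nearly costless, so that it controls how rare the state is. A bonus that is too large makes this deviation more frequent, which lowers the bonus, and conversely. This feedback drives the multiple to $1$.

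At high temperature, additional randomness in the epilogue favors following $\sigma$. Appendix D builds a region that contains every starting point and that no annealing path can leave.

## 5 Applications

### 5.1 Credibility

For a play $z$ extending $h$, let $\mathrm{Dev}(z|h)$ be the set of pairs $(j,h')$ obtained as follows: take a prefix of $z$ longer than $h$, and change player $j$'s action in its last stage. Define, by backward recursion on $h$,
$$R(z|h)=\max\Big\{0,\max_{(j,h')\in\mathrm{Dev}(z|h)}\big[m_j(h')-U_j(z)\big]\Big\},\qquad m_i(h)=\min_{z\text{ extends }h}\big[U_i(z)+R(z|h)\big].\tag{3}$$
Here $R$ is the subsidy needed to keep everyone on $z$. The punished player receives it too, so it counts against the punishment $m_i$.

**Proposition 2.** *The play $z$ of a pure subsidized equilibrium satisfies $m_j(h')\le U_j(z)$ for all $(j,h')\in\mathrm{Dev}(z|\varnothing)$. Conversely, a play that satisfies all these inequalities strictly is the play of a strict subsidized equilibrium.*

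The number $m_j(h')$ does not depend on $U_j(z)$, so for almost all payoffs there are no ties. For such games, (3) identifies exactly the plays of the pure profiles that annealing can select in some presentation. It runs in time polynomial in the size of the tree.

### 5.2 Cooperation

Consider a finite stage game with payoff vector $f$ and pure minimax values $v_i=\min_{a_{-i}}\max_{a_i}f_i(a)$. A vector is *feasible* if it lies in the convex hull of the values of $f$. In the $T$-fold repetition, $U$ is the sum of the stage payoffs.

**Theorem 4 (Folk Theorem).** *Suppose that*

- *(F1) the stage game has a strict pure Nash equilibrium $a^*$ with $f_i(a^*)>v_i$ for all $i$;*
- *(F2) no difference $f_i-f_j$ with $i\neq j$ is constant.*

*Let $y$ be feasible with $y_i>v_i$ for all $i$, and let $\epsilon>0$. For all large $T$, the $T$-fold repetition has a presentation in which every annealing path converges to one pure profile, whose average payoff is within $\epsilon$ of $y$.*

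For example, let each of two players cooperate (pay $1$ to give the other $3$), defect (do nothing), or punish (pay $100$ to make the other lose $1$). Defection is strictly dominant. By backward induction, policy entropy selects permanent defection at every horizon and in every presentation. But $v_i=-1<0$, so occupancy entropy can select payoffs arbitrarily close to full cooperation.

**Remark (†).** Unlike in the entry game, punishment here may cost far more than it harms. After being punished, the deviator makes gifts to the punisher. The subsidy compensates the deviator, while the punisher collects both the subsidy and the gifts.

Neither hypothesis can be dropped.

- The prisoner's dilemma violates (F1), and every Nash equilibrium of its finite repetition defects along its path.
- Let three players each choose one of two actions, and let all earn $1$ if they agree and $0$ otherwise (Fudenberg & Maskin, 1986). This game satisfies (F1) with $v=0$ and violates (F2). Against any mixed profile, some player can earn $1/4$ in the current stage. All players share the payoff $U+B$ and $B\ge0$, so backward induction gives $\mathbb E[U+B]\ge T/4$. Since $B=0$ on the path, every subsidized equilibrium averages at least $1/4$.

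## 6 Related Work

**Convex Markov Decision Processes.** Occupancy entropy is a standard exploration objective (Hazan et al., 2019). With one agent, annealing it follows the entropic penalty path of a linear program, whose primal and dual limits were described by Cominetti & San Martín (1994). Müller & Cayci (2024) give sharp asymptotics for policy entropy. For one agent, behavior at unvisited states has no effect on the outcome.

**Markov Games.** Barakat et al. (2026) characterize equilibria of cMGs by first-order conditions, assuming that all states are visited under every policy. That assumption rules out the effect studied here. Normal-form logit equilibria can also have imperfect limits, because players become indifferent off the path (McKelvey & Palfrey, 1995; 1998). Curious players can strictly prefer to carry out their threats. Fudenberg, Kreps & Levine (1988) justify imperfect equilibria by choosing small uncertainty about payoffs. In our setting the payoffs and the regularizer are fixed.

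**Techniques.** Least-cost routes are familiar from rare-transition asymptotics (Freidlin & Wentzell, 1984; Young, 1993). Here the costs feed back into the rewards that determine them. Our genericity argument follows Blume & Zame (1994). Payments that are promised and never made are the $0$-implementations of Monderer & Tennenholtz (2004), who allow a different payment to each player. Recursion (3) adapts the penal codes of Abreu (1988) to a common payment.

**Applications.** Perfect folk theorems for finite repetition require several stage equilibrium payoffs (Benoît & Krishna, 1985; Smith, 1995). Condition (F1) is a strict, pure form of the hypothesis in the *Nash* folk theorem of Benoît & Krishna (1987). Salizzoni et al. (2026) obtain a Nash-threat folk theorem by adding refundable deposits. With approximate optimization (Radner, 1980) or reputation (Kreps et al., 1982), the required horizon grows as the perturbation shrinks. In Theorem 4 the horizon is fixed first, and the perturbation then tends to zero.

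## 7 Conclusion

Annealing occupancy entropy has its own limiting solution concept. It agrees with Markov perfection when the initial distribution has full support. From a single start state, it can give the players a common off-path subsidy, which suffices to overturn backward induction.

Theorem 1 applies to any given environment. Theorems 2–4 use an epilogue designed for the target and a discount factor near one, and the epilogue of Theorem 3 can be very large. That theorem concerns continuous paths of small loss, and says nothing about optimizers that jump between branches. We leave open selection with few states and the extension of Theorem 4 to mixed minimax values.

## A Existence of Annealing Paths

We use the flow equation
$$d(s')=(1-\gamma)\mu_0(s')+\gamma\sum_s d(s)P^\pi(s'|s)\tag{4}$$
and the following published results.

- **Browder (1960).** If $K\subset\mathbb R^m$ is nonempty, compact and convex, and $\Phi:[0,\bar\beta]\times K\to K$ is continuous, then $\{(\beta,\pi):\Phi(\beta,\pi)=\pi\}$ has a connected subset meeting both $\beta=0$ and $\beta=\bar\beta$.
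- **O-minimality** (Wilkie, 1996; Coste, 2000). Let $X$ be definable in the real field with exponentiation.
  - (O1) $X$ has finitely many connected components, each definable and path connected.
  - (O2) Every point of $\overline X$ is the limit of a continuous curve in $X$.
  - (O3) If $X\subset\mathbb R^m\times\mathbb R^k$, then the fibers satisfy $(\overline X)_r=\overline{X_r}$ for all $r\in\mathbb R^m$ outside a definable set of dimension less than $m$.

**Lemma 1.** *For $\beta\geq 0$, the equilibria for the utilities $\beta r_i^\top\mu_i+H(\mu_i)$ are the fully mixed profiles with zero residual.*

*Proof.* Suppose $d(s)>0$ and $\pi_i(a|s)=0$. Let $\mu_i'$ be the occupancy measure of the uniform policy against $\pi_{-i}$. Its support contains $(s,a)$ and the support of $\mu_i$. Moving from $\mu_i$ toward $\mu_i'$ raises entropy at an infinite rate, so $\pi$ is not an equilibrium. By induction along routes, equilibria are fully mixed. At a fully mixed profile $\mu_i>0$, so the concave objective is maximal exactly when its projected gradient vanishes. ∎

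**Lemma 2.** *Let $\pi$ be fully mixed, $0<\tau\le1$ and $c=-\tau\log d$. Suppose that, for all $i,s,a$,*
$$\tau\log\pi_i(a|s)=\tilde r_i(s,a)+\tilde c(s)+\gamma(P_iV_i)(s,a)-V_i(s),\tag{5}$$
*where $|\tilde r_i|\le\bar r$ and $0\le\tilde c\le c$. Then $c$ and all $V_i$ are bounded by a constant depending only on $\bar r$ and the Markov game.*

*Proof.* Let $K$ denote such constants. By (4), $d(s')\ge\gamma d(s)P^\pi(s'|s)$. Taking logarithms and averaging gives
$$\mathbb E[c(s_{t+1})\mid s_t]\le c(s_t)+\log(|\mathcal S|/\gamma).$$
Averaging (5) shows that $V_i$ is the value of $\pi$ for the reward $\tilde r_i+\tilde c+\tau H(\pi_i(\cdot|s))$. Hence $-K\le V_i(s)\le K(1+c(s))$.

Substituting in (5) gives $-\tau\log\pi_i(a|s)\le K(1+c(s))$. Thus $c(s')\le K(1+c(s))$ whenever some joint action can lead from $s$ to $s'$. On the support of $\mu_0$, (4) gives $c\le K$. Induction along routes finishes the proof. ∎

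*Proof of Proposition 1.* Fix $\bar\beta$ and $N$. Let $\Phi(\beta,\pi)_i$ be the optimal policy, with policy entropy of weight $1$, for the kernel $P_i$ and the rewards $\beta r_i+\min(-\log d,N)$. Here $P_i$, $r_i$ and $d$ are computed from $\pi$. The soft Bellman operator is a contraction that depends continuously on these data, so $\Phi$ is continuous on all profiles.

A fixed point is fully mixed and satisfies (5) with $\tau=1$. For $\beta\le\bar\beta$, Lemma 2 bounds $-\log d$ independently of $N$. For large $N$ the truncation is therefore inactive, and fixed points have zero residual.

By Browder's theorem, the set of exact pairs $(\beta,\pi)$ has a component meeting $\beta=0$ and $\beta=\bar\beta$. This set is definable, so by (O1) one component meets $\beta=0$ and is unbounded. Replace $\beta$ by $\beta/(1+\beta)$, and apply (O2) at a point of its closure with first coordinate $1$. Join the resulting curve to $\beta=0$ using (O1). ∎

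## B Limits are Curious Equilibria

**Lemma 3.** *Let $\tau_k\to0$, and let $\pi^k$ be fully mixed with $-\tau_k\log\pi_i^k(a|s)\to\delta_i(s,a)<\infty$. Then $-\tau_k\log d^k(s)$ converges to the least total $\delta$-cost $c^*(s)$ of a route to $s$.*

*Proof.* The contribution of a single route gives $\limsup(-\tau_k\log d^k)\le c^*$. Let $c\le c^*$ be a subsequential limit, and suppose that $X=\{c<c^*\}$ is nonempty. Let $Y$ be the set of minimizers of $c$ on $X$, with value $m$.

Since $c=c^*=0$ on the support of $\mu_0$, that support misses $Y$. Summing (4) over $Y$ gives
$$(1-\gamma)d^k(Y)\le\gamma\sum_{s\notin Y}d^k(s)P^{\pi^k}(Y|s).$$
Comparing exponential rates, there are $s\notin Y$, $s'\in Y$ and a joint action $a$ with $P(s'|s,a)>0$ and $c(s)+\sum_i\delta_i(s,a_i)\le m$. Since $c(s)\le m$ and $s\notin Y$, we have $s\notin X$. Then
$$c^*(s')\le c^*(s)+\sum_i\delta_i(s,a_i)\le m=c(s'),$$
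contradicting $s'\in X$. ∎

*Proof of Theorem 1.* Suppose $\pi^k\to\pi$ and $\mathcal L^{\tau_k}(\pi^k)\to0$, so that $\tau_ke_i^k\to0$. Multiplying (1) by $\tau_k$ gives (5) with $\tilde r_i=r_i-\tau_ke_i^k$ and $\tilde c=-\tau_k\log d^k$. By Lemma 2, along a subsequence $\tilde c$ converges to some $c$ and the rescaled multipliers converge to some $V_i$.

Then $-\tau_k\log\pi_i^k$ converges to the expression $\delta_i$ in (2). This limit is nonnegative and vanishes wherever $\pi_i>0$. So $V_i$ is the value of $\pi$ for $r_i+c$, and the $\delta_i$ are its regrets. Lemma 3 gives the route condition.

Conversely, let $\pi$ be curious, with data $c,V,\delta$. The regrets are nonnegative and have mean zero under $\pi_i$, so they vanish on its support. Put
$$\pi_i^\tau(a|s)\propto(\pi_i(a|s)+\tau)\,e^{-\delta_i(s,a)/\tau}.$$
Then $\pi^\tau\to\pi$ and $-\tau\log\pi_i^\tau\to\delta_i$. By Lemma 3, $-\tau\log d^\tau\to c$. Define $e_i'$ by (1) at $\pi^\tau$, with multiplier $V_i/\tau$. By (2), $\tau e_i'\to0$. Hence $\mathcal L^\tau(\pi^\tau)\to0$. ∎

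*Proof of Corollary 1.*

1. The bonus is nonnegative and vanishes at every state reached by $\pi$. A deviation that is profitable without it would be profitable with it.
2. Every state has an empty route, so the route condition says $c=0$.
3. Let $X$ be the definable set of triples $(r,\tau,\pi)$ with $\tau>0$ and $\pi$ an exact equilibrium. By (1), $\pi^k$ is exact for the rewards $r_i-\tau_ke_i^k$, which tend to $r_i$. So every curious $\pi$ has $(0,\pi)\in(\overline X)_r$. Apply (O3). The reverse inclusion is part of Theorem 1. ∎

## C Curiosity is a Common Subsidy

Number the stages $0,\dots,T-1$, and write $h_t$ for the prefix of $z$ of length $t$. Set
$$\theta_t=\sum_{k=t}^T\gamma^k,\qquad L=\frac{\gamma^{T+1}}{1-\gamma}.$$

*Proof of Theorem 2.* Let $\pi$ be curious in some presentation. Put $B(z)=\mathbb E[\sum_{t\ge0}\gamma^tc(s_t)\mid z]\ge0$. Then $U_i+B$ is the expected return for $r_i+c$, so
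$$\ell_i(h,a)=\gamma^{|h|}\delta_i(s(h),a)\ge0.$$
Regrets in the epilogue are zero. If $z$ uses only zero-loss actions, then $c$ vanishes along $z$ and on every epilogue state that can follow it. Hence $B(z)=0$.

Conversely, let $\sigma$ be subsidized by $B$. Take all histories as states, including complete plays, and pay $\gamma^{1-T}U_i(z)$ on the last move. From $z$, move to an absorbing state $\bullet$ with probability $p(z)$, and otherwise to an absorbing state $\circ$.

Put $\delta_i(h,a)=\ell_i(h,a)/\theta_{|h|}$, and let $c(h)$ be the sum of these numbers over all actions along $h$. Set
$$c(\circ)=0,\qquad c(\bullet)=\min_{B(z)>0}c(z),\qquad p(z)=\frac{B(z)}{L\,c(\bullet)}.$$
If $B\equiv0$, omit $\bullet$. Otherwise $c(\bullet)$ is at least the smallest positive loss divided by $T+1$, so $p\le1/2$ for $\gamma$ near $1$.

By construction, $c$ is the least route cost for $\delta$. It remains to check that $\delta$ is the regret. The expected discounted bonus along $z$ is
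$$\sum_{t<T}\theta_{t+1}\sum_j\delta_j(h_t,a_j^t)+B(z).\tag{6}$$
The profile $\sigma$ uses only actions with $\delta=0$. So playing $a$ once at a history $h$ of length $t$ lowers $i$'s total return by
$$\ell_i(h,a)-\theta_{t+1}\delta_i(h,a)=\gamma^t\delta_i(h,a),$$
as required. ∎

In the tree with only the absorbing state $\circ$, the bonus of any curious equilibrium is (6) with $B=0$. The same computation gives unsubsidized losses $\theta_t\delta_i\ge0$, so the profile is subgame perfect.

## D Every Annealing Path Converges to the Target

*Proof of Theorem 3.*

**Step 0: the presentation.** Let $z^*$ be the play of $\sigma$. Add a small constant to $B$ on all other plays. This preserves strictness and gives $B\ge B_{\min}>0$ off $z^*$. Let $g>0$ be a lower bound on all positive losses, and put $\eta=g/(2T+2)$.

Say player 1 has a choice at $\varnothing$. Let $b^*$ be her prescribed action there and $b$ another action. Raise $B$ by a constant on all plays in which she opens with $b$, so that $\ell_1(\varnothing,b)=\eta$. No other loss changes. Let $B_0>0$ be the subsidy on the play in which she opens with $b$ and $\sigma$ is otherwise followed.

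A *fault* is an action not prescribed by $\sigma$, other than this opening $b$. A *slot* is a pair (stage, player). Give the slots the distinct weights $M,M^2,\dots,M^{nT}$, where $M$ will be large. Let $D(z)$ be the total weight of the slots at which $z$ has a fault.

Put $\Lambda=\theta_0/\eta$ and $p(z)=\Lambda B(z)/L$. Fix any $\gamma$ close enough to $1$ that $p\le1/2$. Use the nonterminal histories as states, and pay $\gamma^{1-T}U_i(z)$ on the last move. That move leads to a state $(z,k)$, where $k$ has a finitely supported law $\xi_z$ chosen so that
$$\gamma^TH(\xi_z)=\max D-D(z).$$
From $(z,k)$, move to the absorbing state $\bullet$ with probability $p(z)$, and otherwise to the absorbing state $\circ$.

For a fully mixed $\pi$, define
$$q=\mathbb E_\pi[p(z)],\qquad x=\Lambda\log\frac{1-q}{q}\ge0,\qquad w=x-\beta,\qquad \rho=\pi_1(b|\varnothing).$$
We will choose a constant $C$, and then choose $M$ large in terms of $C$. Constants in $O(\cdot)$ depend only on $\Gamma,\sigma,B,g,\gamma$. Constants written $K_C$ may also depend on $C$. Neither kind depends on $M$, $\beta$ or $\pi$. In this notation,
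$$x=-\Lambda\log\mathbb E_\pi[B]+O(1).\tag{7}$$

**Step 1: logit equations.** Suppose $\sum_i\|e_i\|^2\le1$, and put $F_i=\beta U_i+xB-D$. We claim that, at every history $h$ of length $t<T$,
$$\theta_t\log\frac{\pi_i(a|h)}{\pi_i(a'|h)}=\mathbb E_\pi[F_i\mid h,a]-\mathbb E_\pi[F_i\mid h,a']+O(1).\tag{8}$$

Let $G_i$ be the discounted sum of $\beta r_i-e_i-\log\mu_i$ along a trajectory. By (1) and telescoping, $\mathbb E[G_i\mid h,a]$ does not depend on $a$. The occupancies are
$$d(h_t)=(1-\gamma)\gamma^t\,\mathbb P(h_t),\qquad d(z,k)=(1-\gamma)\gamma^T\,\mathbb P(z)\xi_z(k),$$
together with $d(\bullet)=\gamma^{T+1}q$ and $d(\circ)=\gamma^{T+1}(1-q)$. Therefore, up to a term independent of $z$,
$$\mathbb E[G_i\mid z]=F_i(z)-\sum_{k<T}\Big(\theta_k\log\pi_i(a_i^k|h_k)+\theta_{k+1}\sum_{j\ne i}\log\pi_j(a_j^k|h_k)\Big)+O(1).$$
Now condition on $h,a$. The terms from earlier stages and from the other players' current actions do not depend on $a$. The terms from later stages average to weighted entropies, which are $O(1)$. This proves (8).

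**Step 2: a region that paths cannot leave.** Put $\zeta=\exp\big(-(M+g\beta)/(2T+2)\big)$. Call $(\beta,\pi)$ *trapped* if $|w|<C$ and every fault, at every history, has probability less than $\zeta$. We show that, given (8), the weak forms of these inequalities imply the strict forms.

Write $F_i=\beta(U_i+B)+wB-D$. For large $M$ we have $(\beta+C+M^{nT})\zeta\le1$ for all $\beta\geq 0$. So in (8) we may ignore all faults other than the action conditioned on, at a cost of $O(1)$. Comparing $b$ with $b^*$, whose probabilities sum to at least $1/2$, gives
$$\log\rho=\min\{0,(wB_0-\beta\eta)/\theta_0\}+O(1).\tag{9}$$
Hence $\beta\rho\le K_C$ and, since $\theta_0\ge1$, also $\rho\ge e^{-\beta\eta}/K_C$. By the choice of $\eta$, we get $\zeta/\rho\le K_Ce^{-M/(2T+2)}$.

Since $\mathbb E[B]=\rho B_0+O(\zeta)$, it follows that $\log\mathbb E[B]=\log\rho+O(1)$ for large $M$. Substituting (9) into (7) and subtracting $\beta$ yields
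$$w=\max\{-\beta,\,-wB_0/\eta\}+O(1).$$
The maximum is nonpositive when $w>0$ and positive when $w<0$. Thus $|w|=O(1)$. We choose $C$ larger than this bound.

Next compare a fault with the prescribed action. Its loss under $U+B$ is at least $g$, and it adds at least $M$ to $D$. At the root, player 1's use of $b$ changes the comparison for the other players by $O(\beta\rho+C)$. So the right side of (8) is at most $-g\beta-M+K_C$. Since $\theta_t\le T+1$, the fault has probability less than $\zeta$ once $M>2K_C$.

By continuity, an annealing path that starts trapped stays trapped. Along it, $\zeta\to0$ and $\rho\le K_C/\beta\to0$, so it converges to $\sigma$.

**Step 3: every path starts trapped.** At $\beta=0$, all players have the same $F=xB-D$. Call a slot *heavy* if its weight is at least $x\sqrt M$.

We claim that every fault in a heavy slot has probability less than $\zeta$. Argue backward over the stages, and consider a fault in a heavy slot of weight $W$. In its comparison (8) with the prescribed action:

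- the fault itself contributes $-W$;
- earlier faults and the other players' current faults cancel;
- later heavy slots contribute $O(M^{nT}\zeta)=O(1)$, by induction;
- other later slots have smaller weight, and so contribute $O(W/M)$;
- the term $xB$ contributes $O(W/\sqrt M)$.

For large $M$, the right side of (8) is thus at most $-3M/4$. This proves the claim.

*Suppose $x\le\sqrt M$.* Then every slot is heavy. Comparing $b$ with $b^*$ gives
$$\theta_0\log\frac{\rho}{\pi_1(b^*|\varnothing)}=xB_0+O(1).$$
Since $x\ge0$, the probability $\rho$ is bounded below by a positive constant. By (7), $w=x=O(1)$. Choosing $C$ larger than this bound as well, the point is trapped.

*Suppose $x>\sqrt M$.* We derive a contradiction. By (7) and $B_{\min}>0$, we have $\mathbb P(z\ne z^*)=O(e^{-x/\Lambda})$. In particular $\pi_1(b^*|\varnothing)>1/2$. Also $|F|=O(x^{2nT})$ and $F(z^*)=0$, so $\mathbb E[F\mid\varnothing,b^*]=O(1)$.

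Now consider $\mathbb E[F\mid\varnothing,b]$. Opening faults of the other players have probability $O(e^{-x/\Lambda})$ and contribute $O(1)$ to $D$. Heavy slots contribute $O(1)$. Slots of weight at most $x/\sqrt M$ contribute $O(x/\sqrt M)$.

At most one slot $(t,j)$ has weight strictly between $x/\sqrt M$ and $x\sqrt M$. If it exists and $t\ge1$, average (8) over $a\sim\pi_j(\cdot|h)$ with $a'=\sigma_j(h)$. The left side averages to at least $-\theta_tH(\pi_j(\cdot|h))$, so
$$\mathbb E[F\mid h]\ge\mathbb E[F\mid h,\sigma_j(h)]-O(1)$$
at every history of length $t$. For a lower bound we may therefore assume that this slot has no fault, at a cost of $O(1)$. The other bounds on $D$ are unaffected. We obtain
$$\mathbb E[F\mid\varnothing,b]\ge xB_{\min}-O(x/\sqrt M)-O(1).$$
For large $M$, (8) now gives $\rho>\pi_1(b^*|\varnothing)>1/2$, which is impossible. ∎

## E Penal Codes and the Folk Theorem

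*Proof of Proposition 2.* Let $\sigma$ be a pure subsidized equilibrium, and let $z(h)$ be its play from $h$. We show by backward induction that $B(z(h))\ge R(z(h)|h)$, and hence that $(U_i+B)(z(h))\ge m_i(h)$ for all $i$.

For $(j,h')\in\mathrm{Dev}(z(h)|h)$, nonnegativity of the loss and the induction hypothesis give
$$(U_j+B)(z(h))\ge(U_j+B)(z(h'))\ge m_j(h').$$
Together with $B\ge0$, this is the claim. At the root $B(z(\varnothing))=0$, which gives the stated inequalities.

Conversely, let $z^*$ satisfy them strictly. Assign a continuation play to every history, starting with $z(\varnothing)=z^*$. If $ha$ is a prefix of $z(h)$, put $z(ha)=z(h)$. Otherwise call $ha$ a *restart*. If $j$ alone deviated, let $z(ha)$ attain $m_j(ha)$. If several players deviated, let it be any play extending $ha$. Let $\sigma$ follow these plays.

Every play $z\ne z^*$ equals $z(h)$ for exactly one restart $h$, the last one on $z$. For a small $\eta>0$, define
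$$B(z)=R(z|h)+\eta\,(T+1-|h|),\qquad B(z^*)=0.$$
A deviation $(j,h')\in\mathrm{Dev}(z|h)$ earns $m_j(h')+\eta(T+1-|h'|)$. This is less than $U_j(z)+B(z)$, because $|h'|>|h|$. Deviations from $z^*$ are strictly unprofitable when $\eta$ is small. ∎

In a repeated game, $m_i(h)$ is the payoff accrued along $h$ plus a number $m_i(k)$ that depends only on the number $k$ of remaining stages. We have $m_i(0)=0$ and $m_i(k)=\min_z[U_i(z)+R(z)]$ over plays $z=(a^1,\dots,a^k)$. Here $R(z)$ is the maximum of $0$ and the terms
$$f_j(a_j',a^t_{-j})+m_j(k-t)-\sum_{s\ge t}f_j(a^s),\qquad a_j'\ne a_j^t.\tag{10}$$
By induction, repeating $a^*$ has $R=0$, so $m_i(k)\le kf_i(a^*)$. Also $m_i(k)\ge k\min f_i$. Thus $\lambda_i=\limsup_km_i(k)/k$ is finite.

**Lemma 4.** *Under (F1) and (F2), every feasible $y$ with $y_i>v_i$ for all $i$ satisfies $y_i>\lambda_i$ for all $i$.*

*Proof.* Let $\underline a^i$ be a profile in which the others minimax $i$ and $i$ best responds, so that $f_i(\underline a^i)=v_i$. Suppose $y_i\le\lambda_i$ for some $i$. Moving $y$ slightly toward $f(\underline a^i)$ makes this inequality strict and keeps $y>v$.

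By (F2), each equation $\lambda_j-y_j=\lambda_{j'}-y_{j'}$ with $j\neq j'$ holds on a relatively nowhere dense subset of the feasible polytope. So we can perturb $y$ further so that the numbers $g_j=\lambda_j-y_j$ are distinct and $y$ is the average payoff of a finite cycle of profiles. Now let $i$ be the player with the largest $g_i$. Then
$$g_i>g':=\max\{0,\max_{j\ne i}g_j\}\qquad\text{and}\qquad\lambda_i>y_i>v_i.$$

Fix a small $\alpha>0$. Let $z$ play $\underline a^i$ for $l=\lceil\alpha k\rceil$ stages and then follow the cycle for $k-l$ stages. Then
$$U_i(z)=lv_i+(k-l)y_i+O(1)\le k(\lambda_i-g_i)+O(1).$$
Uniformly over $k'\le k$, we have $m_j(k')\le\lambda_jk'+o(k)$. We add $U_i(z)$ to each term of $R(z)$.

- The zero term and the terms (10) with $j\ne i$ are at most $kg'+K\alpha k+o(k)$, with $K$ independent of $\alpha$. The sum is at most $k(\lambda_i-g_i+g'+K\alpha)+o(k)$.
- The terms with $j=i$ and $t>l$ are at most $(k-l)g_i+o(k)$. The sum is at most $k\big(\lambda_i-\alpha(\lambda_i-v_i)\big)+o(k)$.
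- For $j=i$ and $t\le l$, the deviation earns at most $v_i$ in stage $t$. The sum is at most $tv_i+m_i(k-t)$.

Choose $\alpha$ with $K\alpha<g_i-g'$. Then there is a $\lambda'\in(v_i,\lambda_i)$ such that, for all large $k$,
$$m_i(k)\le\max\Big\{\lambda'k,\ \max_{1\le t\le k}\big[tv_i+m_i(k-t)\big]\Big\}.$$
By induction, $m_i(k)\le\lambda'k+O(1)$. This contradicts the definition of $\lambda_i$. ∎

*Proof of Theorem 4.* After an arbitrarily small perturbation, $y$ is the average payoff of a finite cycle. Apply Lemma 4 to $y$ and to $f(a^*)$. There are $\varphi>0$ and $K$ such that, for all $j$ and $k$,
$$m_j(k)\le\big(\min\{y_j,f_j(a^*)\}-\varphi\big)k+K.$$

Let $z^*$ follow the cycle for $T-k_0$ stages and then play $a^*$ for $k_0$ stages.

- A deviation in the first part leaves $k\ge k_0$ stages. Its term (10) is at most $-\varphi k+O(1)$, with a constant independent of $T$ and $k_0$. Fix $k_0$ so that this is negative.
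- A deviation in the second part has a negative term, because $a^*$ is strict and $m_j(k)\le kf_j(a^*)$.

By Proposition 2, $z^*$ is the play of a strict subsidized equilibrium. Its average payoff tends to $y$ as $T\to\infty$. Theorem 3 supplies the presentation. ∎
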